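# The Rate of Convergence of Hypervolume Annealing

Claude

*Autonomous unpublished manuscript*

## Matching Bounds for a Fixed Number of Objectives

**Abstract.** This article determines how fast simulated annealing (SA) approaches the best population of $m$ solutions when it maximizes the hypervolume and the number $n\ge2$ of objectives is fixed. Consider any problem with $s$ feasible solutions and a connected, symmetric neighborhood structure. Let SA move one solution at a time, at a temperature proportional to $(\log t)^{-1/(n-1)}$, scaled using $m$, $s$ and a constant-factor estimate of the optimum. Its expected relative error after $t$ steps is then $O\big((\log(2ms)/\log t)^{1/(n-1)}\big)$, so it is a polynomial-time approximation scheme. The exponent is the best possible in the worst case: for every small $\varepsilon$ there are problems on which every non-increasing temperature sequence needs $s^{\Omega(\varepsilon^{-(n-1)})}$ steps to reach error $\varepsilon$. For the best population visited, an upper bound is also proved in which $s$ is replaced by the rarity of good proposals and the relaxation time of the proposal chain.

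## 1 Introduction

This article gives a finite-time analysis of a thermodynamic method for multi-objective optimization problems (MOPs). Fleischer [1] showed that maximizers of the hypervolume of Zitzler and Thiele [2] capture the Pareto optima. He proposed making the hypervolume the objective function of SA, and deduced convergence from the classical theory [3]. That argument concerns the limit of infinite time and applies to every objective function. It leaves open the question on which the proposal depends:

> Does the geometry of the hypervolume allow SA to find a nearly optimal population in polynomial time, and at what rate does the error fall?

This article answers the question for every fixed number $n\ge2$ of objectives by 1) showing that every suboptimal population can be improved along a route with a low barrier, 2) proving that suitably cooled SA finds these routes, and 3) constructing problems on which no cooling schedule does essentially better. The analysis has four consequences:

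1. for populations of size $m$ and $s$ feasible solutions, connected by symmetric moves, SA reaches expected relative error $\varepsilon$ in $(2ms)^{O(\varepsilon^{-(n-1)})}$ steps, given a constant-factor estimate of the optimum;
2. in the worst case this exponent is optimal, up to a factor depending on $n$, among non-increasing temperature sequences fixed in advance;
3. one schedule, $T_t\propto(\log t)^{-1/(n-1)}$, attains the bound for all $\varepsilon$ at once, whereas for $n\ge3$ the classical law $T_t\propto1/\log t$ fails to do so, however its constant is chosen as an $m$-dependent multiple of the optimum;
4. the feasible set may be arbitrarily large if the proposals mix quickly, good solutions are not too rare among them, and the best population is recorded.

No assumption is made about the shape of the Pareto front.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 develops the geometry. Section 5 states the algorithm and the bounds on its running time, and Section 6 lists open questions. The proofs are in the appendices.

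## 2 Background

### 2.1 SA in Finite Time

Logarithmic cooling with a large enough constant converges to the global optima [3, 4]. Worst-case guarantees in polynomial time are much scarcer. Approximation schemes are known for maximum matching [5] and minimum spanning trees [6]. Skachkov and Dorn [7] recently obtained one for the Metropolis process on minor-free graphs, with a polynomial degree independent of the accuracy. Theorem 4 below shows that, for the hypervolume, the degree must depend on the accuracy.

Three ideas from this literature are used here. A slowly mixing chain still becomes *locally stationary*, because it has only a bounded amount of relative entropy to dissipate; this is the principle of Liu *et al.* [8]. Comparison along paths with low barriers appears in Holley and Stroock [9]. Replicating poor choices in order to mislead SA is a device of Chen *et al.* [10].

### 2.2 Maximizing the Hypervolume

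For fixed $n$ the hypervolume is computable in polynomial time. The algorithm of [1] suffices, although its cost is exponential in $n$ [11]. Bringmann, Cabello and Emmerich [12] proved that selecting the best $m$ points from a list is NP-hard for $n=3$. They also gave a special-purpose approximation scheme for fixed $n$, which on an explicit list is faster than SA. The subject here is the general-purpose heuristic, which stores one population and sees only its scalar value.

Methods that never lower the hypervolume and use fewer than $m$ offspring per generation can be trapped forever [13]. The guarantees for them in [13, 14] assume the most favorable offspring, and for one offspring they are about one half of the optimum.

Separators are the usual tool for analyzing geometric local search [15]. Lemma 2 adapts the method of Bhattiprolu and Har-Peled [16], who separate a Voronoi diagram by placing extra sites on a sphere of random radius. For the sharp rate of SA it is not enough to find a small improving exchange. Its size, its gain and the barrier met while performing it must be controlled together.

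## 3 Mathematical Preliminaries and Definitions

Let $\mathcal X$ be a set of $s$ feasible solutions and $\mathbf f:\mathcal X\to(0,\infty)^n$ a vector of objectives, all to be maximized. The reference point is the origin. Put
$$d=n-1,\qquad \alpha=1-1/d .$$
Constants, including those in $O(\cdot)$, depend only on $n$ unless stated otherwise. An unnumbered $C$ may change from line to line.

**Definition 1.** *For a point $p$ let $D_p=\prod_i(0,p_i]$. For a finite family $Y$ let $D_Y=\bigcup_{p\in Y}D_p$ and $F(Y)=\mu(D_Y)$, where $\mu$ is Lebesgue measure. A* population *is a tuple $\mathbf x\in\mathcal X^m$, and $F(\mathbf x)$ is the hypervolume of its image. The maximum of $F$ over populations is $F^*$.*

**Definition 2.** *A* proposal rule *is a stochastic matrix $Q$ on $\mathcal X$, reversible for a positive probability vector $\nu$, with $Q(x,x)\ge\frac12$. It has* gap *$g\in(0,1]$ if, for all real functions $\varphi$,*
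$$\sum_{x,y}\nu(x)Q(x,y)(\varphi(x)-\varphi(y))^2\ \ge\ g\sum_{x,y}\nu(x)\nu(y)(\varphi(x)-\varphi(y))^2. \tag{1}$$

*Independent proposals* stay put with probability $\frac12$ and otherwise sample from $\nu$. They have gap $\frac12$. On a connected neighborhood graph of maximum degree $\Delta$, one may propose each neighbor with probability $1/(2\Delta)$. Then $\nu$ is uniform, and Cauchy–Schwarz along paths gives (1) with $g=s^{-3}$.

**Definition 3.** *A* cooling schedule *is a deterministic sequence $0\le\beta_1\le\beta_2\le\cdots$ of inverse temperatures $\beta_t=1/T_t$.*

## 4 The Hypervolume Landscape

Let $A$ and $B$ be families of $m$ points each, with $F(A)<F(B)$. Their $2m$ members carry distinct labels even if some points coincide. In Lemmas 1–4 the objectives are scaled so that $F(B)=m$.

The *direction* of a point $y$ is $z(y)=(\log(y_i/y_n))_{i\le d}$. Directions label the rays from the origin, and distances between them are measured in the maximum norm of $\mathbb R^d$. Let $\hat y(z)$ be the last point of ray $z$ in $D_{A\cup B}$, and choose a member $p(z)\ge\hat y(z)$ of $A\cup B$. Writing $z_n=0$, we have $\hat y_i(z)=e^{z_i}\max_{p\in A\cup B}\min_j p_je^{-z_j}$. Hence
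$$\hat y(z')\ge e^{-2|z-z'|}\,\hat y(z). \tag{2}$$

Assign each ray to the first member of $A$ whose box contains the ray's last point in $D_A$. This partitions $D_A$ into cones $V_a\subseteq D_a$, $a\in A$. Partition $D_B$ into cones $V_b$ in the same way.

The next definition records a proposed exchange, together with the volume that inserted points take over from removed ones.

**Definition 4.** *A* plan *$\Pi$ consists of:*

- *a set $A'\subseteq A$ of* removals, *located at $z_a=z(a)$;*
- *a finite set $B'$ of* insertions, *with locations $z_b\in\mathbb R^d$ and pairwise disjoint measurable sets $G_b\subseteq D_{\hat y(z_b)}\setminus D_A$;*
- *finitely many* links. *A link $e$ joins a removal $a$ to an insertion $b$ by a curve $\Gamma_e$ of length $\ell_e$ from $z_a$ to $z_b$. It carries a set $K_e\subseteq V_a$ of measure $\theta_e$. The sets $K_e$ are pairwise disjoint, satisfy $tK_e\subseteq K_e$ for $0<t\le1$, and satisfy $K_e\subseteq D_{\hat y(z)}$ for all $z\in\Gamma_e$.*

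*The* elements *of $\Pi$ are its removals and insertions. Their value, surplus and weight are*
$$\operatorname{val}(a)=\sum_{e\text{ at }a}\theta_e-\mu(V_a),\qquad \sigma(a)=-1,\qquad w(a)=1+\sum_{e\text{ at }a}\theta_e(1+\ell_e),$$
$$\operatorname{val}(b)=\mu(G_b),\qquad\sigma(b)=1,\qquad w(b)=0,$$
*extended additively to sets of elements. The* size *of $\Pi$ is $|A'|+|B'|+\sum_e\theta_e\ell_e$.*

Note that $\operatorname{val}(a)\le0$ and that the size is at most $2w(\Pi)+\sigma(\Pi)$. The first lemma says that boxes which share much volume have nearby directions on average.

**Lemma 1.** *There is a plan with value $F(B)-F(A)$, surplus $0$ and weight at most $2nm$.*

*Proof.* See A.1.

**Lemma 2.** *The elements of a plan of size $\omega$ can be arranged in a row with the following property. For each gap $i$ between consecutive elements there is a finite nonempty $S_i\subset\mathbb R^d$ such that*
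$$|S_i|+\sum_{e\text{ crossing gap }i}\theta_e\operatorname{dist}(\Gamma_e,S_i)\le C\omega^\alpha. \tag{3}$$

*Proof.* See A.2.

This arrangement is used twice: to shrink a plan, and to carry it out.

**Lemma 3.** *Let $\Pi$ have size at most $\omega$, where $\omega\ge1$, and no element of weight above $\kappa$. Then there is a plan $\Pi'$, also with no element of weight above $\kappa$, such that*
$$w(\Pi')\le\tfrac12w(\Pi)+\kappa,\qquad\sigma(\Pi')\le\tfrac12\sigma(\Pi)+C\omega^\alpha,\qquad\operatorname{val}(\Pi')\ge\tfrac12\operatorname{val}(\Pi)-C\omega^\alpha .$$

*Proof.* See A.3.

**Definition 5.** *A* route *is a sequence of $m$-subsets of $A\cup B$, each obtained from the preceding one by exchanging a single member. Its* floor *is the least value of $F(Z\cap Z')$ over consecutive sets $Z,Z'$. Its* reach *is the greatest value of $|Z\cap B|$ over its sets $Z$.*

Write $\sigma^+=\max(\sigma,0)$.

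**Lemma 4.** *Let $\Pi$ have size at most $\omega$, where $\omega\ge1$. Suppose that $0<\gamma\le\min\{\omega,F(B)-F(A)\}$ and $\operatorname{val}(\Pi)-(2n+5)\sigma^+(\Pi)\ge\gamma$. Then some route leads from $A$ to a set of hypervolume at least $F(A)+\gamma$, with reach at most $C\omega$ and floor at least $F(A)-C\omega^\alpha$.*

*Proof.* See A.4.

These lemmas give the geometric result, stated now without normalization.

**Theorem 1.** *There is a constant $C_0\ge1$ with the following property. Put $u=F(B)/m$ and $\delta=1-F(A)/F(B)>0$. Let $\kappa=m/2^J$ for an integer $J\ge0$, and suppose that $\kappa=m$ or $\kappa\ge(C_0/\delta)^d$. Then some route starting at $A$ has*

1. *reach at most $C\kappa$;*
2. *floor at least $F(A)-C\kappa^\alpha u$;*
3. *final hypervolume at least $F(A)+\delta\kappa u/2$.*

*Proof.* See B.1.

The lower bounds use two interlaced lattices, one slightly better than the other.

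**Lemma 5.** *There is a constant $c_0>0$ with the following property. Let $0<\varepsilon\le\frac14$ and $k=\lfloor(c_0/\varepsilon)^d\rfloor$. For every sufficiently large $m$ there are point sets $A,B$ with $|A|=m\ge|B|\ge k$ such that:*

1. *boxes of $A$ have volume $1$, and boxes of $B$ have volume $1+4\varepsilon$;*
2. *$3m/4\le F(A)<(1-\varepsilon)F(B)$;*
3. *for $1\le j\le k$, replacing any $j$ points of $A$ by any $j$ points of $B$ lowers $F$ by at least $c_0j^\alpha$.*

*Proof.* See A.5.

## 5 Annealing the Hypervolume

The algorithm is ordinary SA on populations. Plans and routes occur only in its analysis.

**The Annealing Algorithm**

```
Initialize: a population x = (x_1, ..., x_m);
for t = 1, 2, ... do {
    choose i uniformly from {1, ..., m};
    draw y from Q(x_i, .);
    x' := x with x_i replaced by y;
    with probability min{1, exp(beta_t * (F(x') - F(x)))} set x := x';
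}
```

Let $\mathbf x^t$ be the population after step $t$. A *random start* means $\mathbf x^0\sim\nu^m$. The next theorem asks only that the schedule spend long enough in one range of temperatures.

**Theorem 2.** *There are constants $C_1,C_2$ with the following property. Let $B$ be any family of $m$ points of $(0,\infty)^n$ such that $\nu\{x:\mathbf f(x)\ge b\}\ge q>0$ for each $b\in B$. For $0<\varepsilon<1$ put*
$$L=\log\frac{2m}{qg},\qquad\beta^*=\frac{C_1mL}{\varepsilon F(B)} .$$
*Suppose that a cooling schedule has $\beta^*\le\beta_t\le2\beta^*$ during at least $\exp(C_2L\varepsilon^{-d})$ of its first $N$ steps.*

**Case 1** *(general $\nu$). From a random start, $\ \mathbb E\max_{t\le N}F(\mathbf x^t)\ge(1-3\varepsilon)F(B)$.*

**Case 2** *(uniform $\nu$, $q=1/s$, and $B$ the image of an optimal population). From any start, $\ \mathbb E F(\mathbf x^t)\ge(1-4\varepsilon)F^*$ for every $t\ge N$.*

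*Proof.* See B.2.

Case 1 does not involve $s$. It gives one quantitative form of the suggestion in [1] that single-objective methods can be turned into multi-objective ones. Suppose that $1\le f_i\le2^\ell$, where $\ell\ge1$, and that $\varepsilon<\frac13$. Suppose also that a randomized solver, given $v$, maximizes $\min_if_i/v_i$ to within a factor $1-\varepsilon$ with probability at least $p$. Use the grid of powers of $1+\varepsilon$ in $[1,2^\ell]^n$, as in [17], and let $\nu$ be the law of the solver's output for a uniformly random grid point $v$, with $\mathcal X$ restricted to its support. Rounding each optimal point down to the grid shows that Case 1 applies to the optimal points scaled by $1-2\varepsilon$, with $q=\Omega(p(\varepsilon/\ell)^n)$. For fixed $\varepsilon$ and $n$, SA with independent proposals therefore needs a number of solver calls polynomial in $m$, $\ell$ and $1/p$.

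Case 2 yields one schedule that serves all accuracies.

**Theorem 3.** *There are constants $c_1,C_3>0$ with the following property. Let $\nu$ be uniform, let $L=\log(2ms/g)$, and let $U\ge F^*$. Under the schedule*
$$\beta_t=\frac{c_1mL}{U}\Big(\frac{\log t}{L}\Big)^{1/(n-1)},$$
*from any start and for all $t\ge2$,*
$$\mathbb E F(\mathbf x^t)\ \ge\ F^*-C_3\,U\Big(\frac{L}{\log t}\Big)^{1/(n-1)} .$$

*Proof.* See B.3.

### 5.1 Complexity of Annealing in the Worst Case

The lower bounds hold with uniform independent proposals and a random start. They are therefore not caused by a poorly connected neighborhood graph or a contrived initial population.

**Theorem 4.** *There are constants $c_2,\varepsilon_0>0$ with the following property. For each $0<\varepsilon\le\varepsilon_0$ and each sufficiently large $m$, there is a sequence of problems with $s\to\infty$ on which SA, with uniform independent proposals and a random start, satisfies*
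$$\Pr\Big[F(\mathbf x^t)<(1-\varepsilon)F^*\ \text{ for all }t\le s^{\,c_2\varepsilon^{-(n-1)}}\Big]\longrightarrow1,$$
*uniformly over all cooling schedules.*

*Proof.* See B.4.

On these problems $L=(1+o(1))\log s$. Theorems 3 and 4 thus show that, for large fixed $K$, the worst-case relative error of optimally cooled SA after $(2ms/g)^K$ steps is
$$\Theta\big(K^{-1/(n-1)}\big).$$

For $n=2$ the schedule of Theorem 3 is logarithmic. For $n\ge3$ it decreases more slowly, and logarithmic cooling cannot replace it.

**Corollary to Theorem 4:** *Let $n\ge3$, let $(\tau_m)$ be any positive numbers, and let $T_t=\tau_mF^*/\log t$. Use uniform independent proposals and a random start. There is an $\varepsilon>0$ such that, for every $K>0$, some $m$ and some sequence of problems with $s\to\infty$ have $F(\mathbf x^t)<(1-\varepsilon)F^*$ at $t=\lfloor s^K\rfloor$, with probability tending to $1$.*

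*Proof.* See B.4.

## 6 Future Research and Conclusion

This article showed that, for a fixed number of objectives, suitably cooled SA on the hypervolume is a polynomial-time approximation scheme. It also determined the worst-case exponent up to a constant factor and gave a schedule that attains it.

Three questions remain. Theorem 4 does not cover reheating, or temperatures that depend on the run, and these might lower the exponent. The constants grow with $n$, so the results do not address a growing number of objectives. Finally, the error is measured relative to $F^*$. A guarantee relative to the volume that an optimal population leaves uncovered would be a finer statement.

## References

1. Fleischer, M.: The measure of Pareto optima: Applications to multi-objective metaheuristics. Report ISR TR 2002-32, University of Maryland (2002)
2. Zitzler, E., Thiele, L.: Multiobjective optimization using evolutionary algorithms: A comparative case study. In: PPSN V (1998)
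3. Mitra, D., Romeo, F., Sangiovanni-Vincentelli, A.: Convergence and finite-time behavior of simulated annealing. Advances in Applied Probability **18** (1986) 747–771
4. Hajek, B.: Cooling schedules for optimal annealing. Mathematics of Operations Research **13** (1988) 311–329
5. Sasaki, G., Hajek, B.: The time complexity of maximum matching by simulated annealing. Journal of the ACM **35** (1988) 387–403
6. Doerr, B., Rajabi, A., Witt, C.: Simulated annealing is a polynomial-time approximation scheme for the minimum spanning tree problem. arXiv:2204.02097 (2022)
7. Skachkov, D., Dorn, Y.: Single-vertex Metropolis on minor-free graphs: A general EPTAS. arXiv:2611.22023 (2026)
8. Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., Wu, D.X.: Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849 (2024)
9. Holley, R., Stroock, D.: Simulated annealing via Sobolev inequalities. Communications in Mathematical Physics **115** (1988) 553–569
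10. Chen, Z., Mikulincer, D., Reichman, D., Wein, A.S.: Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554 (2023)
11. While, L.: A new analysis of the LebMeasure algorithm for calculating hypervolume. In: EMO (2005)
12. Bringmann, K., Cabello, S., Emmerich, M.T.M.: Maximum volume subset selection for anchored boxes. In: SoCG (2017); arXiv:1803.00849
13. Bringmann, K., Friedrich, T.: Convergence of hypervolume-based archiving algorithms I: Effectiveness. In: GECCO (2011) 745–752
14. Ulrich, T., Thiele, L.: Bounding the effectiveness of hypervolume-based $(\mu+\lambda)$-archiving algorithms. In: Learning and Intelligent Optimization (2012)
15. Cohen-Addad, V., Mathieu, C.: Effectiveness of local search for geometric optimization. In: SoCG (2015); arXiv:1410.0553
16. Bhattiprolu, V., Har-Peled, S.: Separating a Voronoi diagram via local search. In: SoCG (2016)
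17. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: FOCS (2000)
18. Hobby, C.R., Rice, J.R.: A moment problem in $L_1$ approximation. Proceedings of the AMS **16** (1965) 665–670
19. Goodman, J.E., Pach, J., Yap, C.K.: Mountain climbing, ladder moving, and the ring-width of a polygon. American Mathematical Monthly **96** (1989) 494–510
20. Loomis, L.H., Whitney, H.: An inequality related to the isoperimetric inequality. Bulletin of the AMS **55** (1949) 961–962

# A Proofs of Lemmas

## A.1 Proof of Lemma 1

*Proof.* Let $\rho(y,y')=\max_i\log(y_i/y'_i)-\min_i\log(y_i/y'_i)$ be Hilbert's projective distance. It depends only on the two rays and satisfies the triangle inequality. We first show that
$$\int_{V_a}\rho(a,y)\,dy\le d\,\mu(V_a). \tag{4}$$

The last point of each ray of $V_a$ lies on a facet $y_j=a_j$ of $D_a$. Let $E_j$ be the set of such points on facet $j$. A point $y$ of this facet belongs to $E_j$ exactly when no member of $A$ exceeds it in every coordinate and no member preceding $a$ is $\ge y$. Thus $E_j$ is closed upward within the facet.

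On $E_j$ we have $\rho(a,y)\le\sum_{i\ne j}\log(a_i/y_i)$. Each section of $E_j$ parallel to axis $i$ is an interval ending at $a_i$. The mean of $\log(a_i/y_i)$ on that interval is at most its mean on $(0,a_i]$, which is $1$. So the mean of $\rho(a,\cdot)$ on $E_j$ is at most $d$. For a function constant on rays, the integral over the cone on $E_j$ is $a_j/n$ times the integral over $E_j$. Summing over $j$ proves (4). The same bound holds for each $V_b$.

Take $A'=A$, $B'=B$, $z_b=z(b)$ and $G_b=V_b\setminus D_A$. Link each pair $a,b$ with $K_e=V_a\cap V_b$. Writing $\wedge$ for the coordinatewise minimum, let $\Gamma_e$ be traced by
$$z(a\wedge tb),\qquad\min_i(a_i/b_i)\le t\le\max_i(a_i/b_i).$$
This curve has endpoints $z_b$ and $z_a$. It is $1$-Lipschitz in $\log t$, so $\ell_e\le\rho(a,b)$.

For $t\ge1$ we have $a\wedge b\le a\wedge tb\le a$. For $t\le1$ we have $a\wedge b\le t^{-1}(a\wedge tb)\le b$. Hence $\hat y(z)\ge a\wedge b$ along the curve. Since $K_e\subseteq D_{a\wedge b}$, this is a valid link.

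The surplus is $0$, and the value is
$$\mu(D_B\setminus D_A)+\mu(D_A\cap D_B)-F(A)=F(B)-F(A).$$
Integrating $\rho(a,b)\le\rho(a,y)+\rho(y,b)$ over $K_e$ and using (4) gives $\sum\theta_e\ell_e\le2dm$. Also $\sum\theta_e\le m$. The weight is therefore at most $2m+2dm=2nm$. ∎

## A.2 Proof of Lemma 2

*Proof.* If $d=1$, order the elements by location. Let $S_i$ consist of the location of an element next to gap $i$. Every crossing curve passes through it, so the left side of (3) is $1$.

Let $d\ge2$, and use induction on the number of elements. Any subset of the elements, with its internal links, is again a plan. Give each element mass $1$ plus half of $\sum\theta_e\ell_e$ over its links. The total mass is $\omega$, and the size of a subset is at most its mass. Put $\eta=1/(2\cdot3^d)$, and take a closed cube of least radius $r\ge0$ that holds mass at least $\eta\omega$.

Suppose $r=0$. Put the elements at its center first, and arrange the rest by induction. Add the center to every $S_i$. All links at the first group then have distance zero, and the rest has size at most $(1-\eta)\omega$.

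Suppose $r>0$. The concentric cube of radius $2r$ is covered by $3^d$ cubes of radius $2r/3$, so it holds mass less than $\omega/2$. A concentric cube whose radius is uniform in $[r,2r]$ separates the ends of $e$ with probability at most $\ell_e/r$. Fix a radius for which the separated links have $\sum\theta_e\le\omega/r$.

Divide each facet of this cube into $l^{d-1}$ equal cubes, where $l=\lceil\omega^{1/d}\rceil$, and let $S$ be the set of their centers. Every separated curve passes within $2r/l$ of $S$. Hence
$$|S|+\sum_{e\text{ separated}}\theta_e\operatorname{dist}(\Gamma_e,S)\le2d\,l^{d-1}+2\omega/l\le C'\omega^\alpha,$$
where $C'=d2^d+2$. Arrange the inside elements and then the outside elements by induction, and add $S$ to every $S_i$. Both parts have size at most $(1-\eta)\omega$. A link crossing a gap is either separated or internal to the part containing that gap.

In both cases the left side of (3) is at most $C'\omega^\alpha+C(1-\eta)^\alpha\omega^\alpha$. The induction closes with $C=C'/(1-(1-\eta)^\alpha)$. ∎

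## A.3 Proof of Lemma 3

*Proof.* Arrange the elements as in Lemma 2. Represent each by a unit interval, over which its weight and surplus are spread evenly. The Hobby–Rice theorem [18] states that, for two integrable functions on an interval, at most two cuts produce pieces that can be put in two classes, each receiving half of each integral.

Apply this to weight and surplus, and move each cut to the nearest endpoint of a unit interval. The elements now form two classes, separated by at most two gaps. Each class has weight at most $\frac12w(\Pi)+\kappa$ and surplus at most $\frac12\sigma(\Pi)+1$.

Let $S$ be the union of the sets $S_i$ at these gaps. Add to each class one insertion, with empty $G_b$, at each point of $S$. Give each link to the class containing its removal.

If the other end of a link $e$ is in the other class, put $\eta_e=\operatorname{dist}(\Gamma_e,S)$ and redirect it. Follow $\Gamma_e$ from the removal to a point nearest $S$, and then go straight to the nearest point of $S$. Replace $K_e$ by $e^{-2\eta_e}K_e\subseteq K_e$. By (2) this is a valid link.

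No weight increases, because $e^{-2n\eta_e}(1+\ell_e+\eta_e)\le1+\ell_e$. By (3), we have $|S|=O(\omega^\alpha)$, and the total value lost is at most $2n\sum\theta_e\eta_e=O(\omega^\alpha)$. Take $\Pi'$ to be the more valuable of the two resulting plans. ∎

## A.4 Proof of Lemma 4

*Proof.* Two elementary facts are needed. The second is a discrete form of the mountain climbing theorem (see [19]).

**Fact 1.** *If $Z,Z'$ are $m$-subsets with $|Z'\setminus Z|=j$, some route within $Z\cup Z'$ joins them with floor at least $\min\{F(Z),F(Z'),m\}-4j$.*

This is trivial if $j\ge m/4$. Otherwise delete a uniformly random $j$-subset $R$ of $Z\cap Z'$. Each covered point remains covered with probability at least $1-j/(m-j)\ge1-2j/m$. Thus, for some $R$, the relative losses of $Z$ and $Z'$ sum to at most $4j/m$. Exchange the members of $R$ for those of $Z'\setminus Z$, and then the members of $Z\setminus Z'$ for those of $R$. Every consecutive intersection contains $Z\setminus R$ or $Z'\setminus R$. The floor is at least $(1-4j/m)\min\{F(Z),F(Z')\}$, which proves Fact 1.

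**Fact 2.** *Given a nonempty cyclic sequence of signs $\pm1$ with sum zero, there is a sequence of zero-sum arcs, from the empty arc to the whole cycle, in which each endpoint moves by one place at each step.*

Cut the cycle at a least partial sum. The partial sums $h_0,\dots,h_N$ are then nonnegative, with $h_0=h_N=0$ and a maximum at some index $I$. Form a graph on the pairs $(i,j)$ with $0\le i\le I\le j\le N$ and $h_i=h_j$, joining two pairs when both indices differ by one.

The pairs $(0,N)$ and $(I,I)$ have degree one. If both indices are interior to their ranges, the degree is $0$, $2$ or $4$. If exactly one is an endpoint, the other is an extremum of the same kind, and the degree is $2$. The only two vertices of odd degree must lie in the same component. Along a path between them, take the arc formed by the first $i$ and last $N-j$ signs. This proves Fact 2.

**Partial execution of the plan.** Arrange the elements as in Lemma 2, and let $h=C\omega^\alpha\ge1$ be the bound in (3). For a set $P$ of elements, let $\partial P$ be the set of gaps with exactly one neighbor in $P$. Define
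$$\xi(P)=\sigma^+(P)+h|\partial P|,\qquad\operatorname{net}(P)=\operatorname{val}(P)-(2n+5)\xi(P),$$
$$Y(P)=(A\setminus P)\ \cup\ \{p(z_b):b\in P\cap B'\}\ \cup\ \{p(z):z\in S_i,\ i\in\partial P\}.$$
Then $m-|A'|\le|Y(P)|\le m+\xi(P)$. The set $D_{Y(P)}$ contains the following disjoint sets:

- $V_a$ for $a\in A\setminus P$, and $G_b$ for $b\in P\cap B'$;
- $K_e$ for each link with both ends in $P$;
- $e^{-2\operatorname{dist}(\Gamma_e,S_i)}K_e$ for each link with only its removal in $P$, where $i\in\partial P$ is a gap that it crosses.

The last inclusion follows from (2). By (3),
$$F(Y(P))\ge F(A)+\operatorname{val}(P)-2nh|\partial P|. \tag{5}$$

**The order of execution.** The set of all elements has net value at least $\gamma$. Let $P^*$ be minimal under inclusion with this property. It is nonempty. List its elements in row order, append $|\sigma(P^*)|$ dummy elements with signs that cancel its surplus, and close the list into a cycle.

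Apply Fact 2 and discard the dummies. This gives sets $\emptyset=P_0,P_1,\dots,P^*$, with consecutive sets differing in at most two elements. Each $\sigma(P_t)$ lies between $0$ and $\sigma(P^*)$, so
$$\sigma^+(P_t)+\sigma^+(P^*\setminus P_t)=\sigma^+(P^*).$$
At most two gaps have one neighbor in $P_t$ and the other in $P^*\setminus P_t$. Therefore $|\partial P_t|+|\partial(P^*\setminus P_t)|\le|\partial P^*|+4$, and
$$\operatorname{net}(P_t)+\operatorname{net}(P^*\setminus P_t)\ge\operatorname{net}(P^*)-O(h).$$
If $P_t\ne\emptyset$, minimality gives $\operatorname{net}(P^*\setminus P_t)<\gamma\le\operatorname{net}(P^*)$. Hence $\operatorname{net}(P_t)\ge-O(h)$ for all $t$. Also, with $Y_t=Y(P_t)$,
$$|Y_{t+1}\setminus Y_t|\le2+4h,\qquad|\xi(P_{t+1})-\xi(P_t)|\le2+4h. \tag{6}$$

**Restoring the population size.** Put $Z_0=A$. For $t\ge1$, if $|Y_t|\le m$, fill $Y_t$ to an $m$-set $Z_t$ using members of $Z_{t-1}$. Otherwise let $Z_t$ be its best $m$-subset. In the latter case, comparison with a random subset gives
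$$F(Z_t)\ge\frac{m}{|Y_t|}F(Y_t)\ge\min\{m,\ F(Y_t)-(|Y_t|-m)\}.$$
In both cases (5) and the bound on $\operatorname{net}(P_t)$ yield
$$F(Z_t)\ge\min\{m,\ F(A)+\operatorname{net}(P_t)+4\xi(P_t)\}\ge\min\{m,\ F(A)+4\xi(P_t)-O(h)\}. \tag{7}$$

Stop at the first index with $F(Z_t)\ge F(A)+\gamma$. By (7), this happens no later than $P^*$. For every earlier index,
$$m\ge F(A)+\gamma>F(Z_t)\ge F(A)+4\xi(P_t)-O(h). \tag{8}$$
From (6)–(8),
$$\min\{F(Z_t),F(Z_{t+1}),m\}\ge F(A)+4\xi(P_t)-O(h),$$
while
$$|Z_{t+1}\setminus Z_t|\le|Y_{t+1}\setminus Y_t|+|Y_t\setminus Z_t|\le\xi(P_t)+O(h).$$
Fact 1 therefore joins $Z_t$ to $Z_{t+1}$ with floor at least $F(A)-O(h)$.

Finally, (6) and (8) give $\xi(P_t)\le\gamma+O(h)=O(\omega)$ up to and including the stopping index. So $|Z_t\cap B|\le|B'|+\xi(P_t)+|A'|=O(\omega)$. Each joining route stays within $Z_t\cup Z_{t+1}$, which bounds the reach. ∎

## A.5 Proof of Lemma 5

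*Proof.* For $c\in\{0,1\}$ let $\Lambda_c=\{v\in\mathbb Z^n:\sum_iv_i=c\}$. Join $v\in\Lambda_0$ to each $v+\mathbf e_i\in\Lambda_1$, obtaining an $n$-regular bipartite graph. For $R>1$, identify $v\in\Lambda_c$ with the point $(R^{v_i-c/n})_i$.

Every box has volume $1$. Adjacent boxes overlap in volume $\lambda=R^{-1+1/n}$. Boxes $v,v+t$ of the same class overlap in volume $R^{-\|t\|_1/2}$. As $R\to\infty$,
$$\Sigma:=\sum_{t\in\Lambda_0\setminus\{0\}}\|t\|_1R^{-\|t\|_1/2}=O(1/R).$$
Fix $R$ so that $\Sigma\le\lambda/(16n)$, and put $c_0=\lambda/(64n)$.

Let $\zeta$ be the volume of the part of $D_v$ outside all lexicographically earlier boxes of its class. Translations act by volume-preserving diagonal maps, so $\zeta$ is the same for every $v$ in either class. Moreover $\zeta\ge1-\Sigma\ge\max\{\frac34,1-\lambda/2\}$.

Put $l=\lfloor m^{1/d}\rfloor$. Let $A$ be any $m$ points of $\Lambda_0$ that include all those with $1\le v_1,\dots,v_d\le l$. Let $B_0$ consist of the points of $\Lambda_1$ with $2\le v_1,\dots,v_d\le l$. All neighbors of $B_0$ belong to $A$, and $F(A)\ge\zeta m\ge3m/4$. Since $B_0-\mathbf e_n\subseteq A$ and $|B_0|=m-o(m)$, for large $m$ we have $|B_0|\ge k$ and
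$$F(B_0)\ge F(A)-(m-|B_0|)\ge(1-\varepsilon)F(A). \tag{9}$$

Consider replacing $A'\subseteq A$ by $B'\subseteq B_0$, both of size $j\ge1$. Let $E$ be the number of edges of the infinite graph that leave $A'\cup B'$. Three estimates involve $E$.

First, $E\ge j^\alpha$. The Loomis–Whitney inequality [20] states that the product of the sizes of the $d$ coordinate-hyperplane projections of a $j$-element subset of $\mathbb Z^d$ is at least $j^{d-1}$. Hence, for some $i\le d$, at least $j^\alpha$ lines in direction $\mathbf e_i-\mathbf e_n$ meet $A'$; for $d=1$ this is trivial. If $v$ is the last point of $A'$ on such a line, the walk $v,\ v+\mathbf e_i,\ v+\mathbf e_i-\mathbf e_n$ contains a leaving edge. These edges are distinct.

Second, let $W_A$ be the sum of $\mu(D_v\cap D_{v'})$ over $v\in A'$ and $v'\in\Lambda_0\setminus A'$. Define $W_B$ likewise for $B'$ in $\Lambda_1$. For each $t\in\Lambda_0\setminus\{0\}$, translates of one walk of length $\|t\|_1$ join every $v$ in a given class to $v+t$. Each edge lies on at most $\|t\|_1$ of these translates. So at most $\|t\|_1E$ pairs in either sum have $v'=v+t$, and $W_A,W_B\le\Sigma E$.

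Third, exactly $E/2$ leaving edges start in $B'$, by regularity and $|A'|=|B'|$. Thus at least $E/(2n)$ points of $B'$ have a neighbor in $A\setminus A'$.

Now add $A'$ to $A\setminus A'$ in lexicographic order. The total gain is at least $\zeta j-W_A$. If $B'$ is added instead, each point gains at most $\zeta$ plus its terms in $W_B$. A point with a neighbor in $A\setminus A'$ gains at most $1-\lambda\le\zeta-\lambda/2$. The replacement therefore changes $F$ by at most
$$2\Sigma E-\frac{\lambda E}{4n}\le-8c_0E\le-8c_0j^\alpha .$$

Obtain $B$ from $B_0$ by multiplying all first coordinates by $1+4\varepsilon$. Each box gains volume $4\varepsilon$, so for $j\le k$ the change is at most $4\varepsilon j-8c_0j^\alpha\le-4c_0j^\alpha$. Finally, (9) and $(1+4\varepsilon)(1-\varepsilon)^2>1$ give $F(A)<(1-\varepsilon)F(B)$. ∎

# B Proofs of Theorems

## B.1 Proof of Theorem 1

*Proof.* Scale so that $u=1$. If $\kappa=m$, apply Lemma 4 to the plan of Lemma 1, with $\omega=4nm$ and $\gamma=\delta m/2$.

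Otherwise, delete from that plan all removals of weight above $\kappa$, together with their links. The value does not fall, and the surplus becomes at most $2nm/\kappa$. Call the result $\Pi_0$, and apply Lemma 3 repeatedly to obtain $\Pi_1,\dots,\Pi_J$.

Put $m_j=m/2^j$ and $\eta_j=\sum_{i<j}m_i^{-1/d}$. For $j\le J$ we have $\eta_j=O(\kappa^{-1/d})=O(\delta/C_0)$, and $1/\kappa\le\delta/C_0$. We claim that
$$w(\Pi_j)\le2nm_j+2\kappa,\qquad\frac{\sigma(\Pi_j)}{m_j}\le\frac{2n}{\kappa}+C'\eta_j,\qquad\frac{\operatorname{val}(\Pi_j)}{m_j}\ge\delta-C'\eta_j,$$
where $C'$ is $2(4n+5)$ times the constant of Lemma 3.

The claim holds for $j=0$. If it holds for $j$ and $C_0$ is large enough, then $\sigma(\Pi_j)\le m_j$, so $\Pi_j$ has size at most $(4n+5)m_j$. Lemma 3 then gives the claim for $j+1$.

At $j=J$, for $C_0$ large enough,
$$\operatorname{val}(\Pi_J)-(2n+5)\sigma^+(\Pi_J)\ge\delta\kappa/2 .$$
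Apply Lemma 4 with $\omega=(4n+5)\kappa$ and $\gamma=\delta\kappa/2$. ∎

## B.2 Proof of Theorem 2

*Proof.* Put $H=F(B)$, $u=H/m$ and $\bar F=\min(F,H)$. The chains driven by $F$ and $\bar F$ have the same transitions until they first reach $F\ge H$. Thus $\max_{t\le N}\bar F(\mathbf x^t)$ has the same law for both, and we may analyze the chain driven by $\bar F$. In Case 2 the two chains coincide.

We may also permute the initial coordinates at random. The density $r_t$ of $\mathbf x^t$ with respect to $\nu^m$ is then symmetric. Write $\langle\cdot\rangle$ for the average when all the solutions involved are independent with law $\nu$. In both cases $\langle r_0\log r_0\rangle\le mL$.

**Step 1: Some step dissipates little.** Define
$$\Phi_\beta(r)=\langle r\log r\rangle-\beta\langle r\bar F\rangle\ \ge-\beta H .$$
Consider step $t$. Let $\beta=\beta_t$, let $\mathcal P$ be its transition matrix, and put $\pi=e^{\beta\bar F}\nu^m$ and $\psi=(r_{t-1}e^{-\beta\bar F})^{1/2}$. Reversibility gives $r_te^{-\beta\bar F}=\mathcal P(\psi^2)$. Hence
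$$\Phi_\beta(r_{t-1})-\Phi_\beta(r_t)=\sum_{\mathbf x}\pi(\mathbf x)\operatorname{Ent}_{\mathcal P(\mathbf x,\cdot)}(\psi^2),$$
where $\operatorname{Ent}(\varphi)=\mathbb E[\varphi\log\varphi]-(\mathbb E\varphi)\log\mathbb E\varphi$.

For $\psi\ge0$ one has $\operatorname{Ent}(\psi^2)\ge\operatorname{Var}\psi$. Indeed, if $\mathbb E\psi^2=1$, then $\log\psi\ge1-1/\psi$ gives $\operatorname{Ent}(\psi^2)\ge2(1-\mathbb E\psi)\ge1-(\mathbb E\psi)^2$. Since $\mathcal P(\mathbf x,\mathbf x)\ge\frac12$, the decrease of $\Phi_\beta$ is at least
$$\tfrac12\sum_{\mathbf x,\mathbf x'}\pi(\mathbf x)\mathcal P(\mathbf x,\mathbf x')\big(\psi(\mathbf x)-\psi(\mathbf x')\big)^2 .$$
If $\mathbf x'$ replaces $x_i$ by $y\ne x_i$, and $\mathbf v$ denotes the other $m-1$ members, then monotonicity of $\bar F$ gives
$$\pi(\mathbf x)\mathcal P(\mathbf x,\mathbf x')\ge\tfrac1m\,\nu^m(\mathbf x)\,Q(x_i,y)\,e^{\beta\bar F(\mathbf v)}.$$
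By (1) and symmetry, the decrease is therefore at least $g\mathcal E_t/2$, where
$$\mathcal E_t=\Big\langle e^{\beta\bar F(\mathbf v)}\big(\psi(\mathbf v,y)-\psi(\mathbf v,y')\big)^2\Big\rangle .$$

Raising $\beta$ cannot increase $\Phi_\beta$. Summing over the steps with $t\le N$ and $\beta_t\le2\beta^*$ gives $\sum\mathcal E_t\le2(mL+2\beta^*H)/g$. So some step $t\le N$ with $\beta^*\le\beta_t\le2\beta^*$ satisfies
$$\mathcal E_t\le\frac{2(1+2C_1)mL}{g\varepsilon}\exp(-C_2L\varepsilon^{-d}). \tag{10}$$
Fix this step, with its $\beta$ and $\psi$, and write $r=r_{t-1}$.

**Step 2: Poor populations have little probability.** If $m\le(C_0/\varepsilon)^d$, put $\kappa=m$. Otherwise choose $\kappa=m/2^J$ between $(C_0/\varepsilon)^d$ and twice that number. Let $k=O(\kappa)$ be an integer bound on the reach in Theorem 1. Let $\mathcal Z$ be the family of $m$-subsets of the $2m$ labels that use at most $k$ labels of $B$. Then $|\mathcal Z|\le W:=(2m)^{2k}$.

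Take $\mathbf x$ with $\delta(\mathbf x):=1-\bar F(\mathbf x)/H\ge\varepsilon$. Take solutions $y_1,\dots,y_m$ with $\mathbf f(y_j)\ge b_j$, where $B=\{b_1,\dots,b_m\}$. Each $Z\in\mathcal Z$ selects a population from the $x_i$ and $y_j$, so $r(Z)$ and $\psi(Z)$ are defined by symmetry.

Apply Theorem 1 to the image of $\mathbf x$ and to $B$, and erase loops from the route. Replacing $b_j$ by $\mathbf f(y_j)$ preserves the bounds on its floor and final value. Both bounds are at most $H$, so they also hold for $\bar F$. The route has at most $W$ steps, and $r(\mathbf x)=e^{\beta\bar F(\mathbf x)}\psi(\mathbf x)^2$. Cauchy–Schwarz along the route gives
$$r(\mathbf x)\le2e^{-\beta\delta(\mathbf x)\kappa u/2}\sum_{Z\in\mathcal Z}r(Z)+2We^{C\beta\kappa^\alpha u}\sum_{Z\sim Z'}e^{\beta\bar F(Z\cap Z')}\big(\psi(Z)-\psi(Z')\big)^2. \tag{11}$$
Here $Z\sim Z'$ ranges over all pairs in $\mathcal Z$ that differ by one exchange. The sums no longer depend on the route.

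For $C_1\ge4$ we have $\beta\varepsilon\kappa u/2\ge C_1L\kappa/2\ge1$. Consequently $\delta e^{-\beta\delta\kappa u/2}\le\varepsilon e^{-C_1L\kappa/2}$ for all $\delta\ge\varepsilon$.

Multiply (11) by $\delta(\mathbf x)\le1$. Average over independent $y_j$, drawn from $\nu$ conditioned on $\mathbf f(y_j)\ge b_j$. Each summand is nonnegative and involves at most $k+1$ of the $y_j$, so removing the conditioning costs a factor of at most $q^{-k-1}$. Averaging also over $\mathbf x$, and using $\langle r(Z)\rangle=1$, gives
$$\langle r\,\delta\,\mathbf 1_{\delta\ge\varepsilon}\rangle\le2q^{-k-1}W^3\Big(\varepsilon e^{-C_1L\kappa/2}+e^{C\beta\kappa^\alpha u}\,\mathcal E_t\Big). \tag{12}$$

The prefactor is $e^{O(L\kappa)}$, with a constant independent of $C_1$. Fix $C_1$ so that the first term contributes at most $\varepsilon$. Next,
$$L\kappa=O(L\varepsilon^{-d}),\qquad\beta\kappa^\alpha u\le2C_1L\kappa^\alpha/\varepsilon=O(L\varepsilon^{-d}),$$
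and the fraction in (10) is $e^{O(L\varepsilon^{-d})}$. For $C_2$ large enough, the second term in (12) contributes at most $e^{-2L\varepsilon^{-d}}\le\varepsilon$. Thus $\mathbb E\,\delta(\mathbf x^{t-1})\le3\varepsilon$, which proves Case 1.

**Step 3: Further cooling keeps the gain.** In Case 2, consider
$$-\Phi_\beta(r)/\beta=\langle rF\rangle-\langle r\log r\rangle/\beta .$$
By Step 1 it does not decrease during a step. Since $\langle r\log r\rangle\ge0$, it does not decrease when $\beta$ is raised, and it never exceeds $\langle rF\rangle$. Just before the chosen step it is at least
$$(1-3\varepsilon)F^*-\frac{m\log s}{\beta^*}\ge(1-4\varepsilon)F^* .$$
This proves Case 2. ∎

## B.3 Proof of Theorem 3

*Proof.* For $t<6$ the claim is trivial if $C_3\ge3$. For $t\ge6$ put $t'=\lceil t/2\rceil$. Then $\log t\le2\log t'$, so $\beta_t\le2\beta_{t'}$. Define
$$\varepsilon=\frac{C_1U}{c_1F^*}\Big(\frac{L}{\log t'}\Big)^{1/d},$$
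which makes $\beta^*=\beta_{t'}$. Choose $c_1$ with $C_2(c_1/C_1)^d\le\frac12$. Since $U\ge F^*$,
$$\exp(C_2L\varepsilon^{-d})\le\sqrt t\le t/2 .$$
If $\varepsilon<1$, the steps $t',\dots,t$ meet the hypothesis of Theorem 2, and Case 2 gives $F^*-\mathbb EF(\mathbf x^t)\le4\varepsilon F^*$. If $\varepsilon\ge1$, this inequality is trivial. Finally, $4\varepsilon F^*\le(8C_1/c_1)\,U(L/\log t)^{1/d}$. ∎

## B.4 Proof of Theorem 4

*Proof.* Take $A$, $B$ and $k$ from Lemma 5, with $\varepsilon_0\le\frac14$ small enough that $k\ge3$. Let $\mathcal X$ contain $M$ solutions mapping to each point of $A$ and one mapping to each point of $B$. Then $mM\le s\le2mM$. In this proof $M\to\infty$. Implied constants may depend on $A$, $B$ and a fixed $K>0$, but not on $M$ or the schedule.

Let $j(\mathbf x)$ count the coordinates of $\mathbf x$ that map into $B$. Call $\mathbf x$ a *base population* if its image is all of $A$, and put $F_0=F(A)$. By Lemma 5 and monotonicity,
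$$F(\mathbf x)\le F_0-c_0\,j(\mathbf x)^\alpha\qquad\text{if }1\le j(\mathbf x)\le k. \tag{13}$$
Distinct points of $A$ have equal box volumes and so are mutually non-dominated. Hence there is a $\Delta>0$, independent of $M$, such that every non-base population with $j\le k$ has $F\le F_0-\Delta$. We prove that, for $N\le M^K$,
$$\Pr\big[j(\mathbf x^t)\ge k\text{ for some }t\le N\big]=O(M^{-1/2})\Big(1+M^{1-k}\sum_{t=1}^Ne^{-\beta_tc_0k^\alpha}\Big). \tag{14}$$

Divide $[0,(K+1)\log M/\Delta)$ into $O(1)$ intervals of length at most $\log M/(2F_0)$, and treat all larger values as one last interval. Since the schedule is monotone, these intervals divide the first $N$ steps into $O(1)$ consecutive phases. Initially $j=0$ with probability $1-O(1/M)$. Consider a phase that starts with $j=0$.

**The chain first finds a base population.** A non-base population with $j=0$ repeats a point of $A$ and misses another. Replacing a repetition by a missing point is proposed with probability at least $1/(4m^2)$ and is always accepted. From any population with $j=0$, a base population is therefore reached by such moves within $m$ steps, with probability at least $(4m^2)^{-m}$.

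Each step proposes a point of $B$ with probability at most $1/M$. So, except with probability $O(1/M)$, the chain keeps $j=0$ until it reaches a base population or the phase ends. In the latter case there is nothing more to prove for this phase.

**The remainder of the phase.** Condition on the time at which a base population is reached. In the phase of the last interval, each step leaves the base populations with probability at most $e^{-\beta_t\Delta}\le M^{-K-1}$. The total probability of leaving is at most $1/M$.

In any other phase, let $\beta'$ be the lower end of its interval. Permuting the coordinates, and permuting copies of a point within any one coordinate, preserve the dynamics and $j$. We may thus take the current population to be uniform among the $m!\,M^m$ base populations.

Let $\rho_t(\mathbf x)$ be the probability of being at $\mathbf x$ after step $t$, without having reached $j=k$ at an earlier step. Throughout the remainder of the phase,
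$$\rho_t(\mathbf x)\le M^{-m}\exp\big(\beta_tF(\mathbf x)-\beta'F_0\big).$$
Indeed, the right side bounds the starting distribution, is invariant under a step at $\beta_t$, and increases with $\beta_t$. Discarding trajectories only lowers the left side. By the length of the interval,
$$\rho_t(\mathbf x)\le M^{1/2-m}\,e^{-\beta_t(F_0-F(\mathbf x))}.$$

There are $O(M^{m-j})$ populations with a given value of $j$. By (13), the probability of first reaching $j=k$ at step $t$ is $O(M^{1/2-k})\,e^{-\beta_tc_0k^\alpha}$. The probability of ending the phase with $1\le j<k$, without having reached $k$, is $O(M^{-1/2})$. In all remaining cases the next phase starts with $j=0$. Summing over the phases proves (14).

Take $K=k-1$ and $N=M^{k-1}$. Then (14) is $O(M^{-1/2})$. As long as $j<k$, we have $F\le F_0<(1-\varepsilon)F^*$. For large $M$ we have $N\ge s^{k/2}$, and $k/2\ge c_2\varepsilon^{-d}$ with $c_2=c_0^d/4$. ∎

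**Proof of the Corollary to Theorem 4**

*Proof.* Suppose first that $m\tau_m\le\tau$ for all $m$. The problems above have $F^*\le2m$, so $\beta_t\ge(\log t)/(2\tau)$. Since $n\ge3$ we have $\alpha>0$, and we can fix $\varepsilon\le\varepsilon_0$ so small that $c_0k^\alpha\ge4\tau$. The sum in (14) is then at most $\sum t^{-2}$. Apply (14) with exponent $K+1$, noting that $s^K\le M^{K+1}$ for large $M$.

Suppose instead that $m\tau_m$ is unbounded. Given $K$, choose a large $m$ with $m\tau_m>2K$, and take $A$ from Lemma 5 with $\varepsilon=\frac14$. Let $m$ solutions map onto $A$, and let the other $s-m$ map to a single point below all of $A$. Then $F^*\ge3m/4$. A population with at most $m/2$ coordinates mapping into $A$ has $F\le m/2\le\frac23F^*$.

By the invariance argument just used, the density of $\mathbf x^t$ with respect to the uniform law is at most $e^{\beta_tF}\le t^{1/\tau_m}$. At $t=\lfloor s^K\rfloor$, more than $m/2$ coordinates therefore map into $A$ with probability at most
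$$2^m(m/s)^{m/2}s^{K/\tau_m}\longrightarrow0 .$$
The claim holds with $\varepsilon=\frac14$. ∎
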